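# Universal Rigidity in Symmetric Matrix Completion with ReLU Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering an $n\times n$ positive semidefinite (PSD) matrix of rank $r$ from its nonnegative entries, a setting known as ReLU sampling. Existing exact guarantees rest on fully observed principal blocks, and for a Gaussian factor they reach only $r=O(\log n)$. We show that such blocks are not needed.

Take an arbitrary factor and perturb its rows by Gaussian noise of relative size $\sigma$. With high probability, if the graph of observed entries is $\mathrm{poly}(r/\sigma)$-connected, then the planted matrix is the only PSD completion of any rank. Without any connectivity assumption, all but $\mathrm{poly}(r/\sigma)$ rows fall into at most $r+1$ groups, each of which is completed exactly. If the graph has a spectral gap, recovery is also stable under arbitrary noise. In that case a factored least-squares objective with one trace term and $\mathrm{poly}(r/\sigma)\log n$ columns has no spurious local minima.

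The perturbation cannot be replaced by general position. We construct factors in general position with $n=r^{\Omega(\log r/\log\log r)}$ for which almost all of each row is observed, yet no missing entry is determined.

## 1 Introduction

Low-rank matrix completion (MC) asks for the missing entries of a partially observed low-rank matrix. Its classical theory assumes that the observed positions are drawn independently of the matrix [6, 14]. In practice, an entry is often missing because of its own value, as when a sensor saturates or only large similarities are stored. The basic model of this effect is ReLU sampling, in which exactly the nonnegative entries are seen.

Liu, Wang, Huang, Qu and Balzano [17] studied this model for a PSD matrix $M^\star=U^\star U^{\star T}$. Rows of $U^\star$ in a common orthant produce a fully observed principal block. From such blocks they derived uniqueness of the rank-$r$ completion and local strong convexity of the least-squares objective. They verified their assumptions for Gaussian factors with $r\le\frac12\log_2n$. Their experiments succeed at much larger ranks, but also show randomly initialized gradient descent stopping at non-optimal points. They point out that their analysis depends on the combination of the PSD property with ReLU sampling, and they leave the case of unknown rank open.

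This raises the question of what that combination provides by itself. The question goes beyond Gaussian factors, since rows may be clustered, anisotropic and of very different lengths. The observed pattern then need not resemble a random graph at any scale.

### 1.1 Our Contributions

Our starting point is a deterministic inequality. If $\Omega$ is the ReLU pattern of any PSD matrix of rank $r$, then
$$\|Z\|_F^2\le 2r\,\|Z_\Omega\|_F^2\qquad\text{for every PSD matrix }Z. \tag{1}$$
We turn this inequality into a substitute for fully observed blocks, at polynomial cost. In the smoothed model of Spielman and Teng [29], this yields the following results.

1. **Uniqueness in the whole PSD cone (Theorem 1).** Connectivity polynomial in $r/\sigma$, and independent of $n$, forces $M^\star$ to be the only PSD completion. Connectivity $r-1$ is necessary. We assume no incoherence, and the rank need not be known.
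2. **Stability (Theorem 2).** If the observed graph has a spectral gap, recovery tolerates arbitrary noise, including noise that changes the pattern.
3. **A globally benign landscape (Theorem 3).** Under the same gap condition, extra columns and one trace term remove all spurious second-order critical points. With exactly $r$ columns, spurious local minima can provably occur.
4. **A worst-case lower bound (Theorem 4).** For factors that are only in general position, no connectivity polynomial in $r$ suffices, even when the rank is known.

The first three results also cover positive thresholds. They are specific to this kind of sampling: uniqueness fails for smoothed factors and dense expanding patterns if the negative entries are observed instead (Example 2). Our polynomials have large degree, which we have not optimized.

### 1.2 Literature Review

**Entry-dependent sampling.** The closest work is [17]. Like the deterministic theory of Bishop and Yu [5], it uses observed principal blocks. Our step that glues completed blocks follows the spanning argument of [17]. Bhattacharya and Chatterjee [3] and Mazumdar and Rawat [18] obtain approximate recovery under value-dependent observation probabilities and random biases, respectively. Algorithms and experiments for ReLU models appear in [13, 21, 25, 26]. To our knowledge, none of these works proves exact recovery from a ReLU pattern for general factors of polynomial rank.

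**Rigidity.** Uniqueness among PSD matrices of all ranks is the Gram-matrix form of universal rigidity. It is usually certified by a PSD stress matrix [7, 16]. Villányi [30] proved that $d(d+1)$-connectivity implies generic global rigidity in $\mathbb R^d$. That theorem excludes only competitors of the same dimension. Connectivity alone cannot give universal rigidity, as complete bipartite graphs show [8]. For random geometric graphs in fixed dimension, Javanmard and Montanari [15] build stresses from cliques. Our stress uses no cliques. It starts from a matrix of the kind used in locally linear embedding [24] and cancels its unobserved entries.

**Spherical codes and vector colorings.** Inequality (1) combines two known ideas. The first is the polynomial method for spherical codes [10]. The second is a Schur-product argument of Coutinho and Spier [9], who extended an inequality of Ando and Lin [2] to the vector chromatic number. Our contribution is its use for completion, beginning with Lemma 2. The random construction in Theorem 4 is in the spirit of Feige [11] and of Alon and Szegedy [1].

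**Optimization landscapes.** Ge, Lee and Ma [12] treat uniform sampling. For general patterns, Bhojanapalli et al. [4] obtain approximate optimality with about $\sqrt{|\Omega|}$ columns, which is of order $n$ for dense patterns. McRae [19] showed that dual certificates give benign overparameterized landscapes in semidefinite sensing. We follow that strategy to deduce Theorem 3 from Theorem 2.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. The matrix $Z_\Omega$ agrees with $Z$ on $\Omega$ and is zero elsewhere. The set $\mathcal C_n$ consists of the PSD matrices with unit diagonal.

A *pattern* is a symmetric subset of $[n]^2$ that contains the diagonal. We regard it as a graph, with independence number $\alpha(\Omega)$ and second smallest Laplacian eigenvalue $\lambda_2(\Omega)$. Connectivity means vertex connectivity. The letters $C,c$ denote positive absolute constants.

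## 2 Problem Formulation

**MC with ReLU sampling.** Let $r\ge2$ and $M^\star=U^\star U^{\star T}$, where $U^\star\in\mathbb R^{n\times r}$ has nonzero rows $u_1,\dots,u_n$. ReLU sampling reveals the diagonal. Multiplying the rows by positive scalars preserves the pattern and gives a bijection between PSD completions. Except in Theorem 4, we therefore normalize so that $\|u_i\|=1$. Define
$$\Omega_\tau=\{(i,j):u_i^Tu_j\ge\tau\}.$$
ReLU sampling corresponds to $\Omega_0$.

**Optimization formulations.** Given entries $M_\Omega$, the convex formulation is
$$\min_{X\in\mathcal C_n}\ \|(X-M)_\Omega\|_F. \tag{2}$$
In the noiseless case, we also study the factored formulation
$$\min_{V\in\mathbb R^{n\times k}}\ F_k(V)=\tfrac14\|(VV^T-M^\star)_\Omega\|_F^2+\tfrac14\big(\|V\|_F^2-\operatorname{tr}M^\star\big)^2. \tag{3}$$
For $k=r$, the first term is the objective of [17]. The second term uses only the observed diagonal.

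## 3 Main Results

Section 3.1 treats uniqueness, and Section 3.2 treats noise and the landscape. Sections 3.3 and 3.4 verify the assumptions and examine their necessity. Proofs are in the supplementary material.

### 3.1 Noiseless Case

**Assumption 1.** The rows $u_i$ are independent. Each has a density on the unit sphere whose logarithm is $L$-Lipschitz in geodesic distance, where $L\ge1$.

The densities may all be different, and they are unknown. Section 3.3 shows that a small perturbation of any factor satisfies this assumption.

**Assumption 2.** The threshold satisfies $0\le\tau\le\frac1{10}\sqrt{q/r}$ for an integer $q\in[r]$.

We put $\rho=r^qL$. For ReLU sampling one takes $q=1$, so that $\rho=rL$. Any threshold of order $1/\sqrt r$ keeps $q$ bounded.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,\frac12)$ and $\kappa=\lceil(\rho\log(2/\delta))^C\rceil$. With probability at least $1-\delta$, the following hold simultaneously for all patterns $\Omega\supseteq\Omega_\tau$.*

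*(a) There is a partition $[n]=\mathcal I_0\cup\mathcal I_1\cup\dots\cup\mathcal I_p$ with $|\mathcal I_0|<\kappa$ and $p\le\alpha(\Omega)$, such that no observed entry joins two different sets among $\mathcal I_1,\dots,\mathcal I_p$. Every PSD matrix $X$ with $X_\Omega=M^\star_\Omega$ agrees with $M^\star$ on $\mathcal I_a\times\mathcal I_a$ for all $a\ge1$.*

*(b) If $\Omega$ is $\kappa$-connected, then $M^\star$ is the only PSD matrix $X$ with $X_\Omega=M^\star_\Omega$. Moreover, every $X\in\mathcal C_n$ satisfies*
$$\|X-M^\star\|_F\le(n/\delta)^{Cr^2}\,\|(X-M^\star)_\Omega\|_F^{1/16}. \tag{4}$$

At most $r+1$ vectors in $\mathbb R^r$ have pairwise negative inner products, so $p\le r+1$ under ReLU sampling. The pattern $\Omega$ may be chosen after seeing $U^\star$. Thus entries below the threshold may be revealed or hidden by an arbitrary rule.

The ellipsoid method solves (2) to accuracy $\varepsilon$ in time $\mathrm{poly}(n,\log(1/\varepsilon))$. By (4), it recovers $M^\star$ to accuracy $\varepsilon$ in time $\mathrm{poly}(n,\log(1/(\delta\varepsilon)))$.

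**Main technical ingredients.** Call a pattern $E$ *$\Lambda$-norming* if $\|Z\|_F^2\le\Lambda\|Z_E\|_F^2$ for every PSD matrix $Z$. This property passes to induced subgraphs.

**Lemma 1.** *Let $z_1,\dots,z_n\in\mathbb R^r$ be unit vectors. A pattern containing all pairs with $z_i^Tz_j\ge0$ is $2r$-norming. For $q\in[r]$, a pattern containing all pairs with $z_i^Tz_j\ge\frac15\sqrt{q/r}$ is $10r^{q+1/2}$-norming.*

**Lemma 2.** *If $E$ is a $\Lambda$-norming pattern on $m$ vertices, then there is a matrix $T$ supported on $E$ with*
$$T\succeq0,\qquad T\mathbf 1=\mathbf 1,\qquad \|T\|_F\le12\Lambda^{3/4}\sqrt{\log(2m)}.$$

On a fully observed block one could take $T=\mathbf 1\mathbf 1^T/m$. Lemma 2 supplies a replacement on every set of rows.

### 3.2 Noisy Case and Global Landscape

For quantitative results we strengthen connectivity to a spectral gap. In the noiseless case, this condition can be checked from the data.

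**Assumption 3.** We have $\lambda_2(\Omega_\tau)\ge\phi n$, for a fixed $\phi\in(0,1]$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n\ge(\rho/\phi)^C$. Put $\Gamma=(\rho/\phi)^C\sqrt{\log n}$. Outside an event of probability at most $2e^{-\sqrt n/4}$, Assumption 3 implies the following.*

*(a) Every PSD matrix $X$ satisfies*
$$\|X-M^\star\|_*\le\Gamma\Big(\|(X-M^\star)_{\Omega_\tau}\|_F+\max\{\operatorname{tr}(X-M^\star),0\}\Big).$$

*(b) Every $D\in\mathbb R^{n\times r}$ with $U^{\star T}D$ symmetric satisfies*
$$\|(U^\star D^T+DU^{\star T})_{\Omega_\tau}\|_F^2\ge n\Gamma^{-2}\|D\|_F^2.$$

*(c) Let $\Delta\in\mathbb R^{n\times n}$ be arbitrary, $M=M^\star+\Delta$ and $\Omega=\{(i,j):M_{ij}\ge\tau\}$. Every solution $\widehat X$ of (2) satisfies $\|\widehat X-M^\star\|_*\le\Gamma\|\Delta\|_F$.*

Part (b) bounds the geodesic strong convexity constant $\gamma$ of [17] from below by $n/\Gamma^2$. Part (a) holds on the whole cone, which allows a global conclusion.

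**Theorem 3.** *Suppose the conclusion of Theorem 2(a) holds. Let $\Omega\supseteq\Omega_\tau$ be a pattern and let $k>r+8\Gamma^2$. If $\nabla F_k(V)=0$ and $\nabla^2F_k(V)\succeq0$, then $VV^T=M^\star$.*

Hence any method that converges to a second-order critical point of (3) recovers $M^\star$, without a special initialization.

### 3.3 Verification of Assumptions

**Proposition 1.** *(a) Let $a_1,\dots,a_n\in\mathbb R^r$ be arbitrary and let $\sigma\in(0,1]$. Let $u_i$ be the direction of $a_i+\sigma_ig_i$, where the $g_i$ are independent standard Gaussian vectors, $\sigma_i>0$ and $\sigma_i\ge\sigma\|a_i\|$. Then Assumption 1 holds with $L=\sigma^{-2}+\sigma^{-1}\sqrt r$.*

*(b) For a factor with i.i.d. standard Gaussian entries, Assumption 1 holds with $L=1$. If $\tau=0$ and $n\ge C$, then Assumption 3 holds with $\phi=1/20$ with probability at least $1-e^{-cn}$.*

In the Gaussian model of [17], Theorems 1–3 therefore apply for all $2\le r\le n^c$.

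### 3.4 Necessity of the Assumptions

The conditions in [17] are linear independence conditions. One might hope that a condition of that kind could replace Assumption 1, but general position does not suffice.

**Theorem 4.** *For every sufficiently large $r$ there are $n\ge r^{c\log r/\log\log r}$ and $U,U'\in\mathbb R^{n\times r}$ with these properties.*

1. *Any $r$ rows of $U$ are linearly independent.*
2. *Each row of $UU^T$ has at most $n/\sqrt r$ negative entries.*
3. *The matrices $UU^T$ and $U'U'^T$ have the same ReLU pattern and agree on it, but they differ at every unobserved entry.*

The pattern in this theorem has connectivity and spectral gap $(1-o(1))n$. The next three examples concern the other hypotheses.

**Example 1 (Connectivity is needed).** Suppose any $r$ rows are independent, and deleting at most $r-2$ vertices separates $\Omega_0$ into two sides. Pick $i$ and $j$ on opposite sides. The projections of $u_i$ and $u_j$ orthogonal to the deleted rows span a plane. Rotate all rows on one side by a small angle in this plane. Only entries between the two sides change, and they remain negative. The $(i,j)$ entry does change, so no method can identify $M^\star$.

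In the remaining examples, $u_i$ has density proportional to $\exp(La_i^Tu)$, where $a_i$ is a unit vector and $L=C(r+\log n)$. A cap of fixed radius has measure $e^{-O(r)}$. Hence, with probability at least $1-1/n$, every $u_i$ is within one degree of $a_i$.

**Example 2 (The sign matters).** Center half of the rows at $e_1$ and half at $-(e_1+e_2)/\sqrt2$. Observe the diagonal and the *negative* entries, which form a complete bipartite graph. Let $A=\operatorname{diag}(0.9,2,1,\dots,1)$. Replace $u_i$ by $Au_i$ in the first half and by $A^{-1}u_i$ in the second. This preserves the observed off-diagonal entries and shortens every row. Restoring the diagonal gives a positive definite completion.

**Example 3 (Extra columns are needed).** Take four clusters centered at angles $0^\circ,60^\circ,120^\circ,180^\circ$ in a plane. Two rows are adjacent in $\Omega_0$ exactly when their clusters are equal or consecutive. Give each middle cluster $\theta n$ rows and split the rest equally. Then $\lambda_2(\Omega_0)\ge c\theta^2n$.

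By Lemma 3 below, $\mathbb Eu_iu_i^T\succeq I/\beta$ with $\beta=\mathrm{poly}(r,\log n)$. For large $n$, the end clusters thus satisfy $U_a^{\star T}U_a^\star\succeq\frac n{6\beta}I$ with high probability. Take $\theta\in[\frac1{40\beta},\frac1{20\beta}]$, and for $V\in\mathbb R^{n\times r}$ set
$$\chi(V)=\det(U_1^{\star T}V_1)\det(U_4^{\star T}V_4).$$
If $\chi(V)=0$, then for some $a\in\{1,4\}$ a unit vector in the range of $U_a^\star$ is orthogonal to the range of $V_a$. This gives $F_r(V)\ge n^2/(144\beta^2)$.

Applying one reflection to clusters 3 and 4 of $U^\star$ gives a point with $\chi<0$ and $F_r\le2\theta^2n^2\le n^2/(200\beta^2)$. So the minimum of $F_r$ over $\{\chi\le0\}$ is attained where $\chi<0$, and it is a local minimum. It is spurious, because the global minimizers are the matrices $U^\star Q$ with $Q$ orthogonal, and these have $\chi>0$. The same argument applies without the trace term.

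## 4 Conclusions

For smoothed factors, polynomial connectivity of the ReLU pattern determines the matrix within the whole PSD cone. A spectral gap adds stability and a benign overparameterized landscape. In the worst case, general position requires superpolynomial connectivity.

Several questions remain. We do not know the optimal exponents, or whether Theorem 1 holds for almost every factor with $\kappa$ depending polynomially on $r$ alone. We also do not know whether the trace term in (3) can be dropped. Rectangular matrices will need a different idea, since (1) uses the PSD property in an essential way.

## References

[1] N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs Combin.*, 1999.

[2] T. Ando and M. Lin. Proof of a conjectured lower bound on the chromatic number of a graph. *Linear Algebra Appl.*, 2015.

[3] S. Bhattacharya and S. Chatterjee. Matrix completion with data-dependent missingness probabilities. arXiv:2106.02290.

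[4] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. arXiv:1803.00186.

[5] W. Bishop and B. Yu. Deterministic symmetric positive semidefinite matrix completion. *NIPS*, 2014.

[6] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[7] R. Connelly. Rigidity and energy. *Invent. Math.*, 1982.

[8] R. Connelly and S. Gortler. Universal rigidity of complete bipartite graphs. arXiv:1502.02278.

[9] G. Coutinho and T. J. Spier. Sums of squares of eigenvalues and the vector chromatic number. Preprint, 2023.

[10] P. Delsarte, J. Goethals and J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.

[11] U. Feige. Randomized graph products, chromatic numbers, and the Lovász ϑ-function. *Combinatorica*, 1997.

[12] R. Ge, J. Lee and T. Ma. Matrix completion has no spurious local minimum. *NIPS*, 2016.

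[13] N. Gillis, M. Porcelli and G. Seraghiti. An extrapolated and provably convergent algorithm for nonlinear matrix decomposition with the ReLU function. arXiv:2503.23832.

[14] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[15] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. arXiv:1103.1417.

[16] M. Laurent and A. Varvitsiotis. Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. arXiv:1301.6616.

[17] H. Liu, P. Wang, L. Huang, Q. Qu and L. Balzano. Symmetric matrix completion with ReLU sampling. *ICML*, 2024. arXiv:2406.05822.

[18] A. Mazumdar and A. S. Rawat. Representation learning and recovery in the ReLU model. arXiv:1803.04304.

[19] A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. *IEEE Trans. Inf. Theory*, 2026. arXiv:2505.02636.

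[20] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 1989.

[21] R. Naik, N. Trivedi, D. A. Tarzanagh and L. Balzano. Truncated matrix completion: an empirical study. *EUSIPCO*, 2022.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[23] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

[24] S. Roweis and L. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science*, 2000.

[25] L. Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. *SIAM J. Math. Data Sci.*, 2022.

[26] L. Saul, N. Huang, D. Bollweg, J. Soules and D. Halikias. Subzero matrix completion for sparse data analysis: large-scale learning of latent low-rank structure. arXiv:2608.21607.

[27] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

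[28] G. Kabatiansky and V. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 1978.

[29] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[30] S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028.

---

# Supplementary Material

## A Proofs of Main Results

Section A.1 proves the technical lemmas. Section A.2 constructs a certificate for a fixed pattern, and Sections A.3 and A.4 deduce Theorems 1–3. Sections A.5 and A.6 prove Proposition 1 and Theorem 4. Until Section A.6, we write $U$ for $U^\star$.

### A.1 Technical Lemmas

**Proof of Lemma 1.** Let $E$ be the pattern. Suppose $f$ is a polynomial and $f_0>0$ is a number such that $f(z^Tz')-f_0$ is a PSD kernel on the sphere, and $f(z_i^Tz_j)\le0$ outside $E$. Then $f\le f(1)$ on $[-1,1]$. If $Z\succeq0$, then $(Z_{ij}^2)$ is PSD by the Schur product theorem. Hence
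$$f_0\|Z\|_F^2\le\sum_{i,j}f(z_i^Tz_j)Z_{ij}^2\le f(1)\|Z_E\|_F^2 .$$
So $E$ is $f(1)/f_0$-norming.

For the first claim, take $f(t)=t+t^2$ and $f_0=1/r$. This is admissible because
$$(z^Tz')^2-1/r=\langle zz^T-I/r,\ z'z'^T-I/r\rangle.$$

For the second claim we use a polynomial of the type in [28]. Let $p_j$ be the Gegenbauer polynomials, orthonormal for the law of the inner product of two uniform unit vectors. A polynomial is a PSD kernel exactly when its coefficients in this basis are nonnegative [27]. The number $p_j(1)^2$ is the dimension of the spherical harmonics of degree $j$, so it is at most $r^j$. Also,
$$tp_j=a_{j+1}p_{j+1}+a_jp_{j-1},\qquad a_0=0,\quad a_1^2=\frac1r,\quad a_j^2=\frac{j(j+r-3)}{(2j+r-2)(2j+r-4)}\ \ (j\ge2).$$
For $q\le r$ this gives $a_q^2\ge q/(6r)$. Thus $\theta:=\frac15\sqrt{q/r}\le a_q/2$.

Put $g=p_{q-1}+p_q$. Then
$$(t-\theta)g=(a_q-\theta)g+a_{q+1}p_{q+1}+a_{q-1}p_{q-2}$$
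is a PSD kernel. So is $f=(t-\theta)g^2$, which is nonpositive for $t\le\theta$. Its constant coefficient is $f_0=2(a_q-\theta)\ge2/(5\sqrt r)$, and $f(1)\le4r^q$. ∎

Applying the norming property to $Z=\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T$ gives
$$|E\cap\mathcal S^2|\ge|\mathcal S|^2/\Lambda\quad\text{for all }\mathcal S\subseteq[n],\qquad\text{and hence}\qquad\alpha(E)\le\Lambda. \tag{5}$$

**Proof of Lemma 2.** Put $K=12\Lambda^{3/4}\sqrt{\log(2m)}$. We first show that
$$Z=G+y\mathbf 1^T+\mathbf 1y^T,\quad G\succeq0\quad\Longrightarrow\quad2\sum_jy_j\le K\|Z_E\|_F. \tag{6}$$

Let $b=\sum_j\max\{y_j,0\}$. We may assume $b>0$. The coordinates with $y_j\ge b/(2m)$ sum to at least $b/2$. Put $\eta=1/(2\sqrt\Lambda)$, and divide these coordinates into
$$J\le1+\frac{\log(2m)}{\log(1+\eta)}\le4\sqrt\Lambda\log(2m)$$
classes, on each of which $a\le y_j\le(1+\eta)a$ for some $a>0$.

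On such a class $\mathcal S$, the principal submatrix of $Z$ is the sum of the PSD matrix $G_{\mathcal S\times\mathcal S}+2a\mathbf 1\mathbf 1^T$ and a matrix with entries in $[0,2\eta a]$. The PSD summand has Frobenius norm at least $2a|\mathcal S|$. Therefore
$$\|Z_{E\cap\mathcal S^2}\|_F\ge2a|\mathcal S|(\Lambda^{-1/2}-\eta)=\frac{a|\mathcal S|}{\sqrt\Lambda}\ge\frac2{3\sqrt\Lambda}\sum_{j\in\mathcal S}y_j.$$
Summing over the classes and using Cauchy–Schwarz gives $b/2\le\frac32\sqrt{\Lambda J}\|Z_E\|_F$. This proves (6).

Now suppose the lemma is false. Then the closed convex set $\{T\succeq0:T\mathbf 1=\mathbf 1\}$ is disjoint from the compact convex set of symmetric matrices supported on $E$ with Frobenius norm at most $K$. By strict separation, some symmetric $Z$ satisfies
$$\inf\{\langle Z,T\rangle:T\succeq0,\ T\mathbf 1=\mathbf 1\}>K\|Z_E\|_F.$$
Let $\Pi=I-\mathbf 1\mathbf 1^T/m$. The infimum is finite, so $\Pi Z\Pi\succeq0$. We can write $Z=\Pi Z\Pi+y\mathbf 1^T+\mathbf 1y^T$ for some $y$. Taking $T=\mathbf 1\mathbf 1^T/m$ gives $2\sum_jy_j>K\|Z_E\|_F$, which contradicts (6). ∎

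The next lemma handles the dependence of the pattern on the factor. We reveal each row approximately, which fixes a large part of the pattern while leaving the rows random.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le1/(50(L+r))$. Independently for each $i$, draw $z_i$ uniformly from the cap of geodesic radius $\epsilon$ about $u_i$. Define $E=\{(i,j):z_i^Tz_j\ge\tau+3\epsilon\}$.*

*(a) We have $\Omega_{\tau+5\epsilon}\subseteq E\subseteq\Omega_{\tau+\epsilon}$, and $E$ is $\Lambda$-norming with $\Lambda=10r^{q+1/2}$.*

*(b) Given $z=(z_1,\dots,z_n)$, the rows are independent and $\mathbb E[u_iu_i^T\mid z]\succeq I/\beta$, where $\beta=30r/\epsilon^2$.*

*(c) For every fixed unit vector $w$, the density of $w^Tu_i$ is at most $2(L+r)$ on $[-\frac15,\frac15]$.*

**Proof.** (a) We have $|z_i^Tz_j-u_i^Tu_j|\le2\epsilon$ and $\tau+3\epsilon\le\frac15\sqrt{q/r}$. Now apply Lemma 1.

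(b) All caps of radius $\epsilon$ have the same area. So the conditional law of $u_i$ is its original law restricted to the cap about $z_i$. Its density with respect to the uniform law on that cap is at least $e^{-2L\epsilon}\ge e^{-2}$.

Under the uniform law on the cap, the angle $\theta$ from $z_i$ has a nondecreasing density on $[0,\epsilon]$. Hence $\mathbb E\sin^2\theta\ge\epsilon^2/4$. By symmetry, the second moment matrix of this law has eigenvalues $\mathbb E\cos^2\theta$ and $\mathbb E\sin^2\theta/(r-1)$. The claim follows because $4e^2<30$.

(c) Let $p$ be the density of the angle between $w$ and $u_i$. It is the product of $\sin^{r-2}\theta$ and a function with $L$-Lipschitz logarithm. So $\log p$ is $(L+r)$-Lipschitz on $[\pi/4,3\pi/4]$. If $|\cos\theta|\le\frac15$, integrating over $[\theta,\theta+1/(L+r)]$ gives $p(\theta)\le(L+r)/(1-e^{-1})$. Dividing by $\sin\theta\ge\sqrt{24/25}$ finishes the proof. ∎

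### A.2 A Certificate for a Fixed Pattern

**Proposition 2.** *Let $E$ be a deterministic $\Lambda$-norming pattern on $[n]$ with $\lambda_2(E)\ge\phi n$, where $0<\phi\le1$. Let $u_1,\dots,u_n$ be independent unit vectors with $\Sigma_j:=\mathbb Eu_ju_j^T\succeq I/\beta$. For a sufficiently large absolute constant $C_0$, suppose*
$$\Gamma_\star:=C_0\Lambda^2(\beta/\phi)^7\sqrt{\log(2n)}\le n^{1/4}. \tag{7}$$
*Then, with probability at least $1-e^{-\sqrt n/4}$, parts (a) and (b) of Theorem 2 hold with $E$ and $\Gamma_\star$ in place of $\Omega_\tau$ and $\Gamma$.*

**Proof.** Taking traces shows that $\beta\ge r$.

**Step 1: the averaging operator.** Let $\mathcal N_i=\{j:(i,j)\in E\}$ and $m_i=|\mathcal N_i|$. Testing the Laplacian on $e_i-\mathbf 1/n$ gives $m_i-1\ge\phi(n-1)$, so $m_i\ge\phi n$. Define $A_{ij}=1/m_i$ for $j\in\mathcal N_i$, and $A_{ij}=0$ otherwise. Then
$$\|A\|^2\le\|A\|_F^2=\sum_im_i^{-1}\le1/\phi .$$

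For $f\in\mathbb R^n$ with mean $\bar f$, we claim that
$$\|(I-A)f\|\ge\phi\|f-\bar f\mathbf 1\|,\qquad\|(I+A)f\|\ge\frac{2\phi^2}{9\Lambda}\|f\|. \tag{8}$$
The first inequality holds because $\operatorname{diag}(m)(I-A)$ is the Laplacian and $m_i\le n$.

For the second, (5) gives at least $\phi^2n^2/\Lambda$ pairs $(j,l)\in E\cap\mathcal N_i^2$ for each $i$. Every such triple satisfies
$$4f_i^2\le3\big[(f_i+f_j)^2+(f_i+f_l)^2+(f_j+f_l)^2\big].$$
Summing over the triples yields
$$\frac{4\phi^2n^2}\Lambda\|f\|^2\le9n\sum_{(i,j)\in E}(f_i+f_j)^2=18n\,f^T\operatorname{diag}(m)(I+A)f\le18n^2\|f\|\,\|(I+A)f\|.$$

We also let $A$ act on families $(f_i)_{i\in[n]}$ of vectors or matrices, with norm $(\sum_i\|f_i\|_F^2)^{1/2}$. The inequalities (8) then hold coordinate by coordinate.

By Lemma 2, for each $i$ there is a deterministic $T_i\succeq0$ supported on $E\cap\mathcal N_i^2$ with
$$T_i\mathbf 1_{\mathcal N_i}=\mathbf 1_{\mathcal N_i},\qquad\|T_i\|_F\le K:=12\Lambda\sqrt{\log(2n)}.$$
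Put $Q_i=T_i-\mathbf 1_{\mathcal N_i}\mathbf 1_{\mathcal N_i}^T/m_i$. Then $Q_i\succeq0$, $Q_i\mathbf 1=0$ and $\|Q_i\|_F\le K$.

**Step 2: concentration.** Set
$$h_j=\Sigma_j^{-1}u_j,\qquad\Xi_j=h_ju_j^T-I_r.$$
Then $\|h_j\|\le\beta$. The matrices $\Xi_j$ are independent and centered, with $\|\Xi_j\|_F\le2\beta$. Let $\Xi$ be the operator that multiplies the $j$th member of a family by $\Xi_j$ on the left.

We use Hoeffding's inequality in Euclidean space [22, Theorem 3.5]: independent centered vectors with $\|\xi_j\|\le c_j$ satisfy
$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|>t\Big(\sum_jc_j^2\Big)^{1/2}\Big)\le2e^{-t^2/2}.$$
Take $t=n^{1/4}$ and $\eta=2\beta\phi^{-3/2}n^{-1/4}$. Except with probability $(4n+4)e^{-\sqrt n/2}\le e^{-\sqrt n/4}$, the following hold for all $i$:
$$\Big\|\sum_jA_{ij}\Xi_j\Big\|_F\le\frac{2\beta t}{\sqrt{\phi n}}\le\eta,\qquad\|A\Xi A\|\le\eta, \tag{9}$$
$$\Big\|\sum_j(Q_ie_j)\otimes\Xi_j\Big\|_F\le2\beta tK,\qquad U^TU\succeq\frac n{2\beta}I. \tag{10}$$

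For the second bound in (9), write $A\Xi A=\sum_j(Ae_je_j^TA)\otimes\Xi_j$. Each term has Frobenius norm at most $2\beta\phi^{-3/2}/n$. For the second bound in (10), use $\|\sum_j(u_ju_j^T-\Sigma_j)\|_F\le2t\sqrt n\le n/(2\beta)$.

The rest of the proof is deterministic. By (7),
$$14\Lambda\beta\phi^{-5/2}\eta\le\tfrac12. \tag{11}$$

**Step 3: injectivity on the tangent space.** Let $D$ have rows $d_i$, with $U^TD$ symmetric, and let $Z=UD^T+DU^T$. Define
$$G_i=\sum_jA_{ij}h_jd_j^T,\qquad b_i=d_i+G_iu_i.$$
Since $Z_{ij}=d_j^Tu_i+u_j^Td_i$, we have
$$\sum_jA_{ij}Z_{ij}h_j=b_i+\sum_jA_{ij}\Xi_jd_i .$$
Cauchy–Schwarz and (9) give
$$\|b\|\le\frac{\beta\|Z_E\|_F}{\sqrt{\phi n}}+\eta\|D\|_F. \tag{12}$$

Substituting $d_j=b_j-G_ju_j$ into the definition of $G_i$ yields
$$G_i+\sum_jA_{ij}G_j^T=-\sum_jA_{ij}\Xi_jG_j^T+\sum_jA_{ij}h_jb_j^T .$$
The family $(G_j^T)$ is the image of $(d_jh_j^T)$ under $A$. By (9), the right side therefore has norm at most
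$$\omega:=\eta\beta\|D\|_F+\beta\phi^{-1/2}\|b\|.$$
The symmetric and skew parts of the left side are $(I+A)G^{\rm sym}$ and $(I-A)G^{\rm skew}$. Let $R$ be the mean of the matrices $G_i^{\rm skew}$. By (8), the family $(G_i-R)$ has norm at most $6\Lambda\phi^{-2}\omega$.

Since $U^TD$ is symmetric and $R$ is skew, $D$ is orthogonal to $UR^T$. The rows of $D+UR^T$ are $b_i-(G_i-R)u_i$. Hence
$$\|D\|_F\le\|D+UR^T\|_F\le7\Lambda\phi^{-2}\omega.$$
By (12),
$$\omega\le2\eta\beta\phi^{-1/2}\|D\|_F+\beta^2\phi^{-1}n^{-1/2}\|Z_E\|_F .$$
Using (11), we obtain
$$\sqrt n\,\|D\|_F\le14\Lambda\beta^2\phi^{-3}\|Z_E\|_F .$$
This proves part (b).

Every matrix of the form $UD^T+DU^T$ has such a representation with $U^TD$ symmetric, obtained by removing from $D$ its projection onto $\{UR:R^T=-R\}$. Since $\|U\|\le\sqrt n$, all matrices $Z$ of this form satisfy
$$\|Z\|_F\le\Gamma_0\|Z_E\|_F,\qquad\Gamma_0:=28\Lambda\beta^2\phi^{-3}. \tag{13}$$

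**Step 4: the stress matrix.** Put $W_{ij}=A_{ij}u_i^Th_j$ and $B_i=\operatorname{diag}(u_i^Th_1,\dots,u_i^Th_n)$. Define
$$S=(I-W)^T(I-W)+\sum_im_i^{-1}B_iQ_iB_i\ \succeq0. \tag{14}$$

The $i$th row of $W$ is $(B_i\mathbf 1_{\mathcal N_i})^T/m_i$. So the rank-one parts of the matrices $Q_i$ cancel $W^TW$ exactly, and
$$S=I-Y,\qquad Y=W+W^T-\sum_im_i^{-1}B_iT_iB_i .$$
In particular, $Y$ is supported on $E$. Since $\|W\|_F\le\beta\phi^{-1/2}$ and $\|B_i\|\le\beta$,
$$\|Y\|_F\le3\beta^2K/\phi. \tag{15}$$

Next we show that $S$ nearly annihilates $U$. The $i$th row of $(W-I)U$ is $u_i^T\sum_jA_{ij}\Xi_j$, so (9) gives $\|(I-W)U\|_F\le2\beta t\phi^{-1/2}$. The $j$th row of $B_iU$ is $u_i^T+u_i^T\Xi_j$. Since $Q_i\mathbf 1=0$,
$$Q_iB_iU=\sum_j(Q_ie_j)\,u_i^T\Xi_j .$$
By (10), this matrix has Frobenius norm at most $2\beta tK$. Substituting in (14) gives $\|SU\|_F\le6\beta^2tK/\phi$. Let $P$ be the orthogonal projection onto the range of $U$. By (10),
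$$\zeta:=2\|SP\|_F\le17\beta^{5/2}K\phi^{-1}n^{-1/4}. \tag{16}$$

Finally we bound $S$ from below on the orthogonal complement. Let $Pf=0$, and put $g=(I-W)f$ and $\ell_i=\sum_jA_{ij}f_jh_j$. Then $f_i=u_i^T\ell_i+g_i$. Substituting this into the definition of $\ell$ gives
$$(I-A)\ell=A\Xi A\,(f_jh_j)_j+A\,(g_jh_j)_j .$$
Let $\bar\ell$ be the mean of the $\ell_i$. By (8), (9) and (11),
$$\|f\|\le\|f-U\bar\ell\|\le\|g\|+\phi^{-1}\big(\eta\beta\|f\|+\beta\phi^{-1/2}\|g\|\big)\le\tfrac12\|f\|+2\beta\phi^{-3/2}\|g\|.$$
Therefore
$$f^TSf\ge\|g\|^2\ge\mu\|f\|^2,\qquad\mu:=\phi^3/(16\beta^2). \tag{17}$$

**Step 5: the error bound.** We use the inexact-certificate argument of Gross [14]. Let $X\succeq0$ and $H=X-M^\star$. Write $H=H_1+H_2$, where
$$H_2=(I-P)X(I-P)\succeq0,\qquad s=\operatorname{tr}H_2 .$$
The matrix $H_1$ has the form $UD^T+DU^T$. So (13) gives
$$\|H_1\|_F\le\Gamma_0(\|H_E\|_F+s).$$
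By (7) and (16), $\zeta\Gamma_0\le\mu/2$. Hence (16) and (17) imply
$$\operatorname{tr}H-\langle Y,H_E\rangle=\langle S,H\rangle\ge\mu s-\zeta\|H_1\|_F\ge\frac\mu2\big(s-\|H_E\|_F\big).$$
Put $\varepsilon=\|H_E\|_F+\max\{\operatorname{tr}H,0\}$. Together with (15), the last display gives $s\le128K(\beta/\phi)^4\varepsilon$. Since $H_1$ has rank at most $2r\le2\beta$,
$$\|H\|_*\le\sqrt{2\beta}\,\Gamma_0(\varepsilon+s)+s\le\Gamma_\star\varepsilon .$$
This proves part (a). ∎

### A.3 Proofs for Section 3.1

We first find large subgraphs to which Proposition 2 applies.

**Lemma 4.** *A $\Lambda$-norming pattern on $N\ge2\Lambda^2$ vertices has an induced subgraph on $s\ge N/\Lambda^2$ vertices with $\lambda_2\ge s/(128\Lambda^2)$.*

**Proof.** Write $e(\mathcal S)=|E\cap\mathcal S^2|$. Choose a nonempty $\mathcal S$ maximizing $e(\mathcal S)/|\mathcal S|^{3/2}$, and let $s=|\mathcal S|$. By (5),
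$$\sqrt s\ge e(\mathcal S)/s^{3/2}\ge\sqrt N/\Lambda .$$
Consider a subset of $\mathcal S$ of size $xs$, where $x\le\frac12$. By maximality, the number of edges from it to the rest of $\mathcal S$ is at least
$$\tfrac12e(\mathcal S)\big(1-x^{3/2}-(1-x)^{3/2}\big)\ge\frac{x\,e(\mathcal S)}8\ge xs\cdot\frac s{8\Lambda}.$$
So the isoperimetric number $h$ is at least $s/(8\Lambda)$. Cheeger's inequality $\lambda_2\ge h^2/(2d_{\max})$ [20] completes the proof. ∎

**Proof of Theorem 1.** If $n<\kappa$, take $\mathcal I_0=[n]$; part (b) is then vacuous. Assume $n\ge\kappa$.

**Step 1: completed pieces.** Apply Lemma 3 with $\epsilon=1/(50(L+r))$ and condition on $z$. Both $\Lambda$ and $\beta$ are bounded by fixed powers of $\rho$. As long as $N\ge\kappa/2$ vertices remain, use Lemma 4 to remove a *piece* of at least $N/\Lambda^2$ vertices. The pieces depend only on $z$.

If the constant in $\kappa$ is large enough, then:

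- every piece satisfies (7), with $\phi=1/(128\Lambda^2)$ and its own size in place of $n$;
- every piece has more than $\Lambda r^2$ vertices;
- $\Lambda^2r^2+r\le\kappa/2$;
- $\sum_{N\ge\kappa/2}e^{-\sqrt N/(4\Lambda)}\le\delta/2$.

Each value of $N$ occurs at most once. So, with probability at least $1-\delta/2$, the conclusion of Proposition 2 holds on every piece.

**Step 2: quantitative general position.** Put $\varsigma=(\delta/n)^{C_1r^2}$ for a large constant $C_1$. With probability at least $1-\delta/2$, all the following square matrices have least singular value at least $\varsigma$:

- those formed by $r$ distinct rows of $U$;
- those with rows $\operatorname{vec}(u_iu_j^T)$, where $(i,j)$ ranges over $r^2$ pairs having $2r^2$ distinct indices.

Consider a matrix of the second kind. Fix one pair $(i,j)$ and condition on the others. Choose $R$ with $\|R\|_F=1$ that is orthogonal to the other $r^2-1$ rank-one matrices. If $w$ is its top right singular vector, then $\|Ru_j\|\ge|w^Tu_j|/\sqrt r$. Two applications of Lemma 3(c) give
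$$\mathbb P\big(|u_i^TRu_j|\le x^2/\sqrt r\big)\le8(L+r)x\qquad(0<x\le\tfrac15).$$
This bounds the probability that one row is close to the span of the others. For matrices of the first kind, one application of Lemma 3(c) does the same.

If each row of a $d\times d$ matrix is at distance at least $y$ from the span of the others, its least singular value is at least $y/\sqrt d$. There are at most $2n^{2r^2}$ matrices to consider, and $L+r\le n$. A union bound proves the claim.

From now on we work on these two events. Fix any pattern $\Omega\supseteq\Omega_\tau$. It contains $E$, so $\alpha:=\alpha(\Omega)\le\Lambda$.

**Step 3: the partition.** Call two disjoint vertex sets *linked* if $\Omega$ contains a matching of size $r^2$ between them. If they are not linked, König's theorem gives a set of fewer than $r^2$ vertices that covers all edges between them.

Merge the pieces along the connected components of the linking relation, and call the resulting sets *groups*. There are at most $\alpha$ groups. Otherwise, choose one piece from each of $\alpha+1$ groups, and delete a cover for each pair of these pieces. Each piece loses at most $\alpha r^2$ vertices and so remains nonempty. One surviving vertex from each piece gives an independent set of size $\alpha+1$, which is impossible.

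Next merge the groups along the connected components of the linking relation between groups. Call the resulting sets *classes*. Let $\mathcal I_0$ consist of the vertices in no piece, together with a cover for each unlinked pair of groups. Then
$$|\mathcal I_0|<\kappa/2+\Lambda^2r^2\le\kappa-r .$$
Let $\mathcal I_1,\dots,\mathcal I_p$ be the nonempty sets obtained by removing $\mathcal I_0$ from the classes. We have $p\le\alpha$, and no edge joins two of these sets.

**Step 4: gluing.** Let $X\in\mathcal C_n$ be the Gram matrix of unit vectors $x_i\in\mathbb R^n$, and put $\varepsilon=\|(X-M^\star)_\Omega\|_F$. Every PSD completion lies in $\mathcal C_n$ and has $\varepsilon=0$. We may assume $\varepsilon\le1$, since (4) is trivial otherwise.

Write $a\lesssim b$ for $a\le(n/\varsigma)^Cb$. Call a set *$\eta$-aligned* if some $Q\in\mathbb R^{n\times r}$ with $Q^TQ=I$ satisfies $\|x_i-Qu_i\|\lesssim\eta$ on that set.

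Let $X'$ and $M'$ be the principal submatrices of $X$ and $M^\star$ on a piece. The Powers–Størmer inequality [23] and Step 1 give
$$\|X'^{1/2}-M'^{1/2}\|_F^2\le\|X'-M'\|_*\le n\varepsilon .$$
The columns of $X'^{1/2}$ have the same Gram matrix as the $x_i$, and the columns of $M'^{1/2}$ have the same Gram matrix as the $u_i$. Composing the corresponding isometries shows that each piece is $\varepsilon^{1/2}$-aligned.

Suppose two linked sets are $\eta$-aligned by $Q$ and $Q'$, where $\eta\ge\varepsilon$. Each edge $(i,j)$ of the matching satisfies $|u_i^T(Q^TQ'-I)u_j|\lesssim\eta$. Step 2 gives $\|Q^TQ'-I\|_F\lesssim\eta$, and therefore
$$\|Q-Q'\|_F^2=2\operatorname{tr}(I-Q^TQ')\lesssim\eta .$$
Apply the triangle inequality along paths of at most $n$ links. It follows that each group is $\varepsilon^{1/4}$-aligned, and then that each class is $\varepsilon^{1/8}$-aligned. Taking $\varepsilon=0$ proves (a).

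If $\Omega$ is $\kappa$-connected, then $p=1$ and every $i\in\mathcal I_0$ has at least $r$ neighbors in $\mathcal I_1$. Let $Q$ align $\mathcal I_1$. Each such neighbor $j$ satisfies $|(Q^Tx_i-u_i)^Tu_j|\lesssim\varepsilon^{1/8}$. By Step 2, $\|Q^Tx_i-u_i\|\lesssim\varepsilon^{1/8}$. Hence
$$\|x_i-Qu_i\|^2=2u_i^T(u_i-Q^Tx_i)\lesssim\varepsilon^{1/8}.$$
So $[n]$ is $\varepsilon^{1/16}$-aligned. This gives (4), and with it (b). ∎

### A.4 Proofs for Section 3.2

**Proof of Theorem 2.** Apply Lemma 3 with $\epsilon=\phi/(100(L+r))$. Given $u_i$, the events $\tau\le u_i^Tu_j<\tau+5\epsilon$ for $j\ne i$ are independent. By Lemma 3(c), each has probability at most $\phi/10$. By a Chernoff bound, $\Omega_\tau\setminus E$ has maximum degree at most $\phi n/4$, except with probability $ne^{-c\phi n}\le e^{-\sqrt n/4}$.

The Laplacian of $\Omega_\tau\setminus E$ then has norm at most $\phi n/2$. So Assumption 3 implies $\lambda_2(E)\ge\phi n/2$. This last condition depends only on $z$. For each $z$ that satisfies it, apply Proposition 2 conditionally, with $\phi/2$ in place of $\phi$. For a large enough constant $C$, condition (7) holds and $(2+2/\epsilon)\Gamma_\star\le\Gamma$. Since $E\subseteq\Omega_\tau$, parts (a) and (b) follow.

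For (c), let $H=\widehat X-M^\star$. Then $\operatorname{tr}H=0$ and $|H_{ij}|\le2$. Optimality gives $\|H_\Omega\|_F\le2\|\Delta\|_F$. If $(i,j)\in E\setminus\Omega$, then $M^\star_{ij}\ge\tau+\epsilon$ while $M_{ij}<\tau$, so $|H_{ij}|\le2|\Delta_{ij}|/\epsilon$. Thus
$$\|H\|_*\le\Gamma_\star\|H_E\|_F\le(2+2/\epsilon)\Gamma_\star\|\Delta\|_F .$$
This proves (c). ∎

**Proof of Theorem 3.** Define $\mathcal A(Z)=(Z_\Omega,\operatorname{tr}Z)$. Put $H=VV^T-M^\star$ and $R=H_\Omega+(\operatorname{tr}H)I$. The optimality conditions are
$$RV=0,\qquad\langle R,DD^T\rangle+\tfrac12\|\mathcal A(VD^T+DV^T)\|^2\ge0\quad\text{for all }D .$$
Let $\lambda$ be the least eigenvalue of $V^TV$, with unit eigenvector $w$. For $D=aw^T$ we have $\|\mathcal A(VD^T+DV^T)\|^2\le8\lambda\|a\|^2$. Hence $R\succeq-4\lambda I$.

Let $\Pi$ be the orthogonal projection onto the kernel of $V^T$. Then $R=\Pi R\Pi$, so
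$$\|\mathcal A(H)\|^2=\langle R,H\rangle=-\langle R,\Pi M^\star\Pi\rangle\le4\lambda\operatorname{tr}(\Pi M^\star)=-4\lambda\operatorname{tr}(\Pi H)\le4\lambda\|H\|_* .$$
Let $P$ be the orthogonal projection onto the range of $U$. Since $P$ has rank at most $r$,
$$(k-r)\lambda\le\operatorname{tr}\big((I-P)VV^T\big)=\operatorname{tr}\big((I-P)H\big)\le\|H\|_* .$$
Combining these bounds with Theorem 2(a) gives
$$\|H\|_*^2\le2\Gamma^2\|\mathcal A(H)\|^2\le\frac{8\Gamma^2}{k-r}\|H\|_*^2 .$$
Since $k-r>8\Gamma^2$, we conclude that $H=0$. ∎

### A.5 Proofs for Section 3.3

**Proof of Proposition 1.** (a) Put $b=a_i/\sigma_i$, so that $\|b\|\le1/\sigma$. The density of $u_i$ at $u$ is proportional to $\Phi(b^Tu)$, where
$$\Phi(x)=\int_0^\infty y^{r-1}e^{-y^2/2+xy}\,dy .$$
The derivative $\nu=(\log\Phi)'(x)$ is the mean of $y$ under the normalized integrand. Integration by parts gives $\mathbb Ey^2=r+x\nu$. Hence $\nu^2\le r+x\nu$, and so $0\le\nu\le|x|+\sqrt r$. The logarithm of the density is therefore Lipschitz with constant $\|b\|(\|b\|+\sqrt r)$.

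(b) The directions are uniform, which gives Assumption 1. Consider the integral operator on the sphere with kernel $\operatorname{sign}(u^Tv)$. It has Hilbert–Schmidt norm one and annihilates constants. By rotation invariance, each nonzero eigenvalue has multiplicity at least two. So every squared eigenvalue is at most $\frac12$, and the fourth powers of the eigenvalues sum to at most $\frac12$.

Let $G_{ij}=\operatorname{sign}(u_i^Tu_j)$. Then $\mathbb E\operatorname{tr}G^4\le n^4/2+6n^3$. Changing one row of $U$ changes $\operatorname{tr}G^4$ by at most $8n^3$. By the bounded differences inequality, $\operatorname{tr}G^4\le0.55n^4$, and hence $\|G\|\le0.87n$, except with exponentially small probability.

Similarly, each row of $\Omega_0$ has $m_i\ge0.49n$ entries, except with exponentially small probability. The Laplacian is $\operatorname{diag}(m)-(\mathbf 1\mathbf 1^T+G)/2$. On $\mathbf 1^\perp$ it is at least $(0.49-0.435)n\ge n/20$. ∎

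### A.6 Proofs for Section 3.4

**Proof of Theorem 4.** Let $r$ be large, and set
$$N=\lfloor r/2\rfloor,\qquad d=\lceil(\log r)^2\rceil,\qquad s=\Big\lfloor\frac{\log r}{5\log d}\Big\rfloor,\qquad n=\lfloor r^{s/4}\rfloor .$$
Then $d^s\le r^{1/5}$ and $n\le2^d/8$, and $n$ is as large as claimed.

**Step 1: a random set system.** Draw $w_1,\dots,w_n$ independently and uniformly from the vectors in $\{0,\pm1\}^N$ with exactly $d$ nonzero coordinates. The *literals* of $w_i$ are the pairs $(t,w_{it})$ with $w_{it}\neq0$. There are $2N$ possible literals. Say that $i$ and $j$ *conflict* if $w_{it}w_{jt}=-1$ for some $t$.

With probability $1-o(1)$, the following hold.

1. Any two supports share at most $s$ coordinates.
2. Each support meets at most $n/\sqrt r$ others.
3. No set of $N$ literals contains all the literals of $N$ of the vectors.

The first property fails with probability at most $n^2(d^2/N)^{s+1}=o(1)$. The second follows from a Chernoff bound, since two supports meet with probability at most $d^2/N$.

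For the third, fix a set of $N$ literals, and let $c_t\in\{0,1,2\}$ count those at coordinate $t$. The set contains the literals of $w_i$ with probability $\mathbb E\prod_{t\in\operatorname{supp}w_i}(c_t/2)$. The $c_t$ have mean one, so Maclaurin's inequality bounds this by $2^{-d}$. The failure probability is thus at most $4^N(n2^{-d})^N\le2^{-N}$.

Fix vectors with all three properties.

**Step 2: the sign pattern.** Define
$$G_{ij}=\frac12+\sum_{\substack{\mathcal T\subseteq[N]\\1\le|\mathcal T|\le s}}\ \prod_{t\in\mathcal T}w_{it}w_{jt}.$$
This matrix is PSD, and its diagonal entries lie in $[\frac12,2r^{1/5}]$. For $i\ne j$, the first property gives
$$G_{ij}=\prod_t(1+w_{it}w_{jt})-\tfrac12 .$$
So $G_{ij}=-\frac12$ on conflicts and $G_{ij}\ge\frac12$ elsewhere.

By the Johnson–Lindenstrauss lemma, $G$ can be approximated entrywise within $\frac14$ by a Gram matrix of dimension $O(r^{2/5}\log n)\le r-N$. Hence there is $B\in\mathbb R^{n\times(r-N)}$ such that $BB^T$ is strictly negative on conflicts and strictly positive elsewhere. This is an open condition on $B$.

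**Step 3: a hidden low-rank matrix.** Let $Z\in\mathbb R^{n\times2N}$ have algebraically independent positive entries at the literals of each row, and zeros elsewhere. Let $J$ be the permutation matrix that exchanges $(t,1)$ with $(t,-1)$ for every $t$. Then $J=J^{-1}$ has signature $(N,N)$. The matrix $ZJZ^T$ is positive on conflicts and zero elsewhere, including on the diagonal.

For every set $\mathcal S$ of $r$ rows, the submatrix $Z_{\mathcal S}$ has rank at least $N$. Indeed, its rank equals the size of a largest matching between these rows and their literals. If that size were less than $N$, König's theorem would give a cover with fewer than $N$ vertices. At least $r-N\ge N$ rows lie outside the cover, and all their literals lie in it. This contradicts the third property.

**Step 4: the two factors.** The condition $F^TJF\prec0$ defines a nonempty open set of matrices $F\in\mathbb R^{2N\times N}$. By Step 3, we can choose $F$ in this set so that $Z_{\mathcal S}F$ has rank $N$ for every $\mathcal S$ of size $r$. Changing the basis of its column space, we may assume $F^TJF=-I$.

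Choose $F'\in\mathbb R^{2N\times N}$ with $F'^TJF'=I$ and $F'^TJF=0$. Inverting the identity $[F',F]^TJ[F',F]=\operatorname{diag}(I,-I)$ gives
$$J=F'F'^T-FF^T .$$

Each determinant $\det[B_{\mathcal S},Z_{\mathcal S}F]$ is a nonzero polynomial in $B$. After a small perturbation of $B$ that preserves the sign pattern, all these determinants are nonzero. Put
$$U=[B,\ \epsilon ZF],\qquad U'=[B,\ \epsilon ZF'] .$$
For every $\epsilon>0$, any $r$ rows of $U$ are linearly independent. For small $\epsilon$, both Gram matrices have the sign pattern of $BB^T$. Their unobserved entries are therefore exactly the conflicts, and each row has at most $n/\sqrt r$ of them. Finally,
$$U'U'^T-UU^T=\epsilon^2ZJZ^T,$$
which is zero at every observed entry and positive at every unobserved one. ∎
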